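# When Prediction-Correction Model Predictive Control Stalls: Sharp Thresholds in the Horizon and the Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction-correction controller of Paternain, Morari and Ribeiro follows a stationary point of the receding horizon problem and never shifts its plan in time. A plan that waits for one step before acting is therefore repeated forever. We call a stationary plan that waits at a nonzero state a *stall*, and we determine when stalls exist. We consider Euler discretizations, with small step $h$ and a horizon of $H$ steps, of unconstrained input-affine systems. The data have Lipschitz second derivatives, the stage cost is positive definite and quadratic in the input, the terminal cost is a strict control Lyapunov function, and plans and multipliers are bounded. A stall requires (i) an eigenvalue of size $O(h^2)$ in the Hessian of the Lagrangian, (ii) a prediction time $Hh\gtrsim\log(1/h)$, and (iii) a distance $O(\min\{1,\sqrt{Hh^3}\})$ from the origin. All three bounds are attained together by strict local minimizers for a single integrator of dimension $O(Hh)$, with a cost that depends on $h$ and $H$. One fixed cost on $\mathbb R^3$ has attracting stalls for a sequence of steps tending to zero. Above the threshold in (i), exact tracking of any branch of stationary points drives the state to the origin exponentially, at a rate independent of the horizon.

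## I. Introduction

Model Predictive Control (MPC) optimizes a plan over a finite horizon, applies its first input, and starts again. The standard stability proof rests on one comparison. The previous plan, shifted by one step and completed by a terminal controller, has a lower cost, and the new plan costs no more than this candidate [2]. The comparison is automatic for global minimizers. For suboptimal plans it can be enforced by keeping the shifted plan as a fallback [3].

When computation time is short, Newton-type schemes track a solution from one sample to the next [1], [4], [5]. They reach stationary points and make no such comparison. Their stability analyses assume that the tracked point is the optimizer, or that it defines a stabilizing feedback [1], [5], [6], [8]. Zanelli, Tran-Dinh and Diehl describe the need for global optimality as unresolved [6], and the same reservation appears in [7]. The closest work that drops it is by Westenbroek et al. [9]. They show that stationary points stabilize under convexity and matching conditions, and they give examples of failure. Their pendulum example is stuck on a plan that never moves, which the terminal condition used below excludes.

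The prediction-correction algorithm (PC-MPC) of [1] suggests a different kind of failure. Its prediction is proportional to the increment of the state, and every stage of the plan keeps its index. If the plan is to remain at rest for one step and only then move to the origin, the algorithm returns the same plan at the next sample. The residual is zero, the plan may be a strict local minimizer, and the plant never moves. Can this happen with a stabilizing terminal cost and fast sampling? If so, how far from the origin, and does the Hessian that the algorithm inverts give a warning?

We answer these questions up to constants for the input-affine problems of Section II. After defining stalls (Section III), we show that (i) a stall needs an eigenvalue of order at most $h^2$ and a prediction time of order at least $\log(1/h)$, and lies within distance $O(\sqrt{Hh^3})$ of the origin (Theorem 1). We then show that (ii) above this eigenvalue threshold, the cost of an exactly tracked branch decays exponentially, without any optimality assumption (Theorem 2). Finally, (iii) all the thresholds are attained by costs adapted to the grid (Theorem 3), and a single cost can stall on arbitrarily fine grids (Theorem 4). In particular, lengthening the horizon makes the worst stall worse.

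Several tools are borrowed. The terminal condition is the control Lyapunov condition of [10]. The near conservation of a modified Hamiltonian comes from geometric integration [11], and the exponential weights come from the sensitivity analysis of optimal control problems [12], [13]. The examples adapt the pinning of a chain by a periodic potential [14] and the observation that discretization acts on a homoclinic orbit like a rapid forcing [15].

## II. Model Predictive Control on a Time Grid

Let $h$ be the sampling time, denoted $T_s$ in [1]. As in the two examples of [1], the plant is the Euler discretization of an input-affine system,

$$x(k+1)=x(k)+hF(x(k),u(k)),\qquad F(x,u)=a(x)+G(x)u. \tag{1}$$

At the state $\xi\in\mathbb R^n$, the controller considers

$$\min\; V=h\sum_{i=0}^{H-1}\ell(x_i,u_i)+\ell_H(x_H)\quad\text{s.t.}\quad x_0=\xi,\quad x_{i+1}=x_i+hF(x_i,u_i), \tag{2}$$

with $\ell(x,u)=q(x)+\frac12|u|^2$. Vector norms are Euclidean, and derivatives are measured in operator norm. Fix positive constants $M,\alpha,\rho$.

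**Assumption 1.** On the ball $|x|\le\rho$, the functions $a,G,q,\ell_H$ and their first two derivatives are bounded by $M$, and the second derivatives are $M$-Lipschitz. Moreover $a(0)=0$ and $q(0)=\ell_H(0)=0$, while $q(x)\ge\alpha|x|^2$ and $\ell_H(x)\ge\alpha|x|^2$.

Define $\mathcal H(x,u,p)=\ell(x,u)+p^\top F(x,u)$ and

$$E(x,p)=\min_u\mathcal H(x,u,p)=q(x)+p^\top a(x)-\tfrac12|G(x)^\top p|^2 .$$

**Assumption 2.** For $|x|\le\rho$ we have $E(x,\nabla\ell_H(x))\le-\alpha|x|^2$.

Group the variables into stages $s_i=(x_i,u_i,p_{i+1})$, and call $z=(p_0,s_0,\dots,s_{H-1},x_H)$ a *plan*. The Lagrangian of (2) is

$$\mathcal L(\xi,z)=p_0^\top(\xi-x_0)+\sum_{i=0}^{H-1}\big[h\mathcal H(s_i)+p_{i+1}^\top(x_i-x_{i+1})\big]+\ell_H(x_H).$$

A plan is *stationary* if $\nabla_z\mathcal L=0$. With $w_i=(x_i,p_{i+1})$, this means that $x_0=\xi$, $p_H=\nabla\ell_H(x_H)$, and

$$u_i=-G(x_i)^\top p_{i+1},\qquad x_{i+1}-x_i=hE_p(w_i),\qquad p_{i+1}-p_i=-hE_x(w_i). \tag{3}$$

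A plan is *bounded* if all $|x_i|,|u_i|,|p_i|$ are at most $\rho$. We write $K(z)=\nabla^2_{zz}\mathcal L$, and $m(z)$ for the smallest absolute value of an eigenvalue of $K(z)$.

The letters $c,C$ denote positive constants that depend only on $M,\alpha,\rho$, and "small $h$" means $h\le c$. None of them depends on $H$ or on the dimensions. With $F_i=F(x_i,u_i)$ and $\ell_i=\ell(x_i,u_i)$, bounded plans satisfy

$$|F_i|^2+|\nabla\ell(x_i,u_i)|^2\le C\ell_i .$$

## III. Stalls of PC-MPC

PC-MPC [1] applies the first input of its current plan $z_k$, observes $x(k+1)$, and predicts

$$z^0_{k+1}=z_k-K(z_k)^{-1}\nabla^2_{z\xi}\mathcal L\,\big(x(k+1)-x(k)\big).$$

It obtains $z_{k+1}$ from $z_{k+1}^0$ by $N\ge1$ Newton steps on $\nabla_z\mathcal L(x(k+1),\cdot)=0$. If the plant does not move and $z_k$ is stationary, neither operation changes the plan.

**Definition 1.** A *stall* is a bounded stationary plan with $\xi\ne0$ and $F_0=0$. When $K(z)$ is invertible, $(\xi,z)$ is an equilibrium of PC-MPC. The stall is *attracting* if this equilibrium is locally exponentially stable for the joint state $(x(k),z_k)$.

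On a coarse grid stalls are easy to find. Take

$$x(k+1)=u(k),\quad h=1,\quad H=2,\quad q(x)=\tfrac12x^2+10(1-\cos x),\quad \ell_H(x)=6x^2 .$$

The discrete terminal condition of [1] holds because $q\le\ell_H$. The function $\frac12u^2+q(u)$ has a nondegenerate local minimizer $\bar u\in(3\pi/2,2\pi)$. Hence $(u_0,u_1)=(\bar u,0)$ is a strict local minimizer of (2) for every $\xi$, with a uniformly invertible Hessian. Every plan on this branch ends at the origin, but tracking the branch holds the plant at $\bar u$ forever.

In continuous time this cannot occur under Assumption 2. The function $E$ is constant along an extremal. It equals $\ell>0$ where the extremal is at rest at a nonzero state, and it is nonpositive at the end. The next section measures how much of this argument survives on a grid.

## IV. Necessary Conditions for a Stall

We first continue a bounded stationary plan one stage past its horizon. For small $h$, the equation $p_{H+1}=p_H-hE_x(x_H,p_{H+1})$ has a solution near $p_H$, by contraction. Define $u_H$ and $x_{H+1}$ by (3), and put $g_i=\nabla E(w_i)$ for $0\le i\le H$. Since $\nabla E(0,0)=0$,

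$$|g_i|\le C|w_i|\le C,\qquad |w_H|\le C|x_H|. \tag{4}$$

The following proposition replaces the conservation of $E$.

**Proposition 1.** *Under Assumptions 1 and 2, for small $h$, every bounded stationary plan satisfies, for $0\le j<H$,*

$$\ell_j+p_j^\top F_j\le-(\alpha-Ch)|x_H|^2+\frac h2|g_j||F_j|+Ch^3\sum_{i=j}^H|g_i|^2. \tag{5}$$

*Proof.* See Appendix B. ∎

The last term allows a defect of order $h^3$ per stage, which can accumulate along the horizon. The vector $g_i$ is, up to a rotation, the velocity of the plan. We show next that a well-conditioned Hessian confines this velocity to the two ends of the horizon.

**Proposition 2.** *Under Assumption 1 there is $C_0$ with the following property. Let $C_0h\le\mu\le1$, and let $z$ be a bounded stationary plan with $m(z)\ge\mu h$. Then, for $0\le j<H$,*

$$|g_j|^2+h\sum_{i=j}^H|g_i|^2\le\frac C{\mu^2}\big(e^{-c\mu hj}|F_0|^2+|x_H|^2\big). \tag{6}$$

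*Proof.* See Appendix C. ∎

Together these estimates give three obstructions to a stall.

**Theorem 1.** *Under Assumptions 1 and 2, for small $h$, every stall satisfies*

$$m(z)\le Ch^2,\qquad Hh\ge c\log(1/h),\qquad |\xi|^2\le CHh^3. \tag{7}$$

*Proof.* Setting $j=0$ and $F_0=0$ in (5) gives

$$\alpha|\xi|^2+\frac\alpha2|x_H|^2\le Ch^3\sum_{i=0}^H|g_i|^2. \tag{8}$$

The third bound in (7) follows from $|g_i|\le C$.

For the second bound, (3) and (4) give $|w_{i+1}-w_i|\le Ch(|w_i|+|w_{i+1}|)$. Hence $|w_i|\le Ce^{CHh}|x_H|$ for all $i$. In particular $x_H\neq0$, because $\xi\neq0$. Substituting in (8) and dividing by $|x_H|^2$ gives $1\le Ch^2e^{CHh}$, which is the claim.

For the first bound, suppose that $m(z)\ge C_1h^2$ with $C_1\ge C_0$ and $C_1h\le1$. By (6) with $\mu=C_1h$, the right side of (8) is at most $CC_1^{-2}|x_H|^2$. For a large constant $C_1$ this forces $\xi=0$, a contradiction. ∎

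## V. Stability of Well-Conditioned Branches

The first bound in (7) excludes more than equilibria. Consider the nominal loop that PC-MPC approximates, in which the stationary point is followed exactly. We say that $(x(k),z_k)$ *follows a branch with margin $\mu$* if two conditions hold:

- The plant (1) is driven by the first input of $z_k$.
- The plans $z_k$ and $z_{k+1}$ are joined by a continuous path of bounded stationary plans over the segment $[x(k),x(k+1)]$, with $m\ge\mu h$ along the path.

Let $V_k$ be the cost of $z_k$.

**Theorem 2.** *Under Assumptions 1 and 2 there is $C_1$ such that, for $C_1h\le\mu\le1$ and every $H$, a run that follows a branch with margin $\mu$ satisfies*

$$V_{k+1}\le V_k-\Big(1-\frac{Ch}\mu\Big)h\,\ell(x(k),u(k)),\qquad |x(k)|^2\le Ce^{-c\mu^4kh}\,V_0 .$$

*Proof.* Fix $k$, drop it from the notation, and set $D=\ell_0+\alpha|x_H|^2$. Inequalities (5) and (6) with $j=0$ give

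$$p_0^\top F_0\le-(1-Ch/\mu)D.$$

Parametrize the segment as $\xi+\theta hF_0$ for $\theta\in[0,1]$. The path of plans is $C^1$ by the implicit function theorem, and its cost has derivative $hp_0(\theta)^\top F_0$. The vector $K\,dz/d\theta$ equals $-hF_0$ in the row of $p_0$ and vanishes elsewhere. Lemma 1 in Appendix A therefore gives $|dp_0/d\theta|\le Ch|F_0|/\mu$. It follows that

$$V_{k+1}-V_k\le hp_0^\top F_0+Ch^2|F_0|^2/\mu\le-(1-Ch/\mu)hD. \tag{9}$$

This proves the first claim.

We next bound $V$ in terms of $D$. Let $v$ have the multipliers of $z$ as its multiplier components, and zero states and inputs. By stationarity, the stage rows of $Kv$ are $-h(\nabla\ell(x_i,u_i),0)$ and its boundary rows are $0$ and $-p_H$. Lemma 1 gives

$$h\sum_j|p_j|^2\le CV/\mu^2 .$$

Now insert (6) into (5). For large $C_1$ the terms in $|x_H|^2$ have a negative sum. Since $|F_j|\le|g_j|$, we obtain

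$$\ell_j\le|p_j||g_j|+\tfrac h2|g_j|^2+Ce^{-c\mu hj}|F_0|^2 .$$

Multiply by $h$, sum over $j$, and add $\ell_H(x_H)\le CD$. By the Cauchy–Schwarz inequality and (6),

$$V\le C\mu^{-2}\sqrt{VD}+C\mu^{-2}D .$$

Thus $V\le C\mu^{-4}D$, and (9) gives $V_{k+1}\le(1-c\mu^4h)V_k$. Finally, summing $|x_i|^2\le|x_{i+1}|^2+Ch\ell_i$ over the horizon gives $|\xi|^2\le CV$. ∎

For this class of systems, Theorem 2 supplies the nominal convergence that [1] takes from the theory of global minimizers. Its hypothesis on the Hessian is a lower bound on the absolute values of the eigenvalues, as in [1]. It need only be a large multiple of $h^2$.

## VI. Examples That Attain the Bounds

In this section $F(x,u)=u$ and $\ell_H(x)=\frac P2|x|^2$ with $P\ge2$, and all constants are absolute. The stationarity conditions become

$$x_{i+1}-2x_i+x_{i-1}=h^2\nabla q(x_i)\quad(1\le i<H),\qquad x_{H-1}=(1+hP)x_H. \tag{10}$$

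A stall is a solution with $x_0=x_1\neq0$.

The construction uses a ripple in $q$ of height $h^3$ and width $h$. Such a ripple has a bounded third derivative, slope $h^2$ and curvature $h$. Its slope supplies the defect allowed by (5), and its curvature holds the plan in place.

### A. Pinning a plan

Put $\beta=1/10$ and $\tau=2\operatorname{arsinh}(h/2)$. Then $\tau=h+O(h^3)$ and $2\cosh\tau-2=h^2$. Given $S\ge4$ and $0<\eta\le e^{-2}$, define

$$t_*=\tfrac12\log\eta,\qquad t_i=t_*+(i-\tfrac12)\tau,\qquad \eta'=e^{-2(t_H-S)}\,\frac{1+hP-e^{\tau}}{1+hP-e^{-\tau}} .$$

We require $t_H\ge S+\log(1/h)$, so that $0<\eta'\le h^2$. Consider a curve $\gamma:[t_0,t_H]\to\mathbb R^n$ whose ends are

$$\gamma(t)=o+\beta(e^t+\eta e^{-t})\,b\quad(t\le1),\qquad \gamma(t)=\beta(e^{S-t}-\eta'e^{t-S})\,b'\quad(t\ge S-1), \tag{11}$$

where $b,b'$ are unit vectors and $o$ is a point. We impose three conditions on $\gamma$ and on a smooth function $q^\circ$.

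**(P1)** The curve and its first four derivatives are bounded. Also $|\gamma(t)-\gamma(t')|\ge c\min\{1,|t-t'|\}$ whenever $t\in[0,S]$.

**(P2)** Near $\gamma(t)$, the function $q^\circ$ equals a constant plus $\frac12|x-o|^2$ if $t<0$, and equals $\frac12|x|^2$ if $t>S$.

**(P3)** There is a symmetric matrix function $\Pi(t)$ on $[0,S]$, bounded together with two derivatives, such that

$$\nabla q^\circ(\gamma)=\ddot\gamma+O(h^2),\qquad \nabla^2q^\circ(\gamma)=\Pi^2-\dot\Pi+O(h),$$

and such that $\Pi(0)\succeq-\coth|t_*|\,I$ and $\Pi(S)\preceq I$.

**Proposition 3.** *Assume (P1)–(P3), $\gamma(t_0)\ne0$, and $h$ small. There is a smooth $\psi$, supported within $O(h)$ of $\gamma([0,S])$, with $|D^k\psi|=O(h^{3-k})$ for $0\le k\le3$, such that the following holds for $q=q^\circ+\psi$. The points $x_i=\gamma(t_i)$ are the states of a stall, this stall is a strict local minimizer of (2), and $m(z)\ge ch^2$. If $\eta\le h$, the stall is attracting.*

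*Proof.* See Appendix D. ∎

### B. The largest stall

It remains to produce $\gamma$ and $q^\circ$. A long curve is needed to accumulate a large defect, and we use the dimension to keep it away from itself.

**Theorem 3.** *There are absolute constants $M,\alpha,\rho,P$ with the following property. Let $h$ be small, $2\le n\le h^{-2}$, and $Hh\ge C(n+\log(1/h))$.*

*(a) There is a cost $q$ on $\mathbb R^n$, satisfying Assumptions 1 and 2, that has a stall with $|\xi|\ge ch\sqrt n$. If $n\le1/h$, the stall is attracting.*

*(b) If $n=\lfloor h^{-2}\rfloor$, there is also such a cost that has an attracting stall with $|\xi|\ge1/2$.*

*In both cases the stall is a strict local minimizer with $m(z)\ge ch^2$.*

*Proof.* Let $e_1,\dots,e_n$ be the standard basis, let $S=n+4$, and let $c_0$ be a small constant. We choose the parameters as follows.

- For (a), take $o=0$, $q_o=0$ and $\eta=c_0h^2n$.
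- For (b), take $o=-e_2$, $q_o=1$ and $\eta=c_0h^2$.

The hypothesis on $H$ ensures $t_H\ge S+\log(1/h)$. The bounds below are uniform in $0\le\eta'\le h^2$, so $P$ can be chosen last.

*The curve.* Take the polygon with successive vertices $o,e_1,e_2,\dots,e_n,0$, and round the corners at the points $e_j$ within distance $1/10$. Its angles, and the distances between edges without a common vertex, are bounded below independently of $n$. Let $b$ be the direction of the first edge and let $b'=e_n$.

Parametrize the rounded polygon by a smooth $\gamma^0$ such that

$$\gamma^0=o+\beta e^tb\quad(t\le2),\qquad \gamma^0=\beta e^{S-t}b'\quad(t\ge S-2).$$

Its length is of order $n$. We can therefore arrange that its speed is bounded below on $[0,S]$, and that its derivatives of each order are bounded independently of $n$. Let $\chi$ be a smooth cutoff equal to $1$ for $t\le1$ and to $0$ for $t\ge2$, and set

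$$\gamma=\gamma^0+\beta\eta e^{-t}\chi(t)\,b-\beta\eta'e^{t-S}\chi(S-t)\,b'. \tag{12}$$

For small $c_0$ and $h$, this curve satisfies (11) and (P1).

*The cost near the curve.* On $[0,S]$ define

$$\Pi=I-\frac{\dot\gamma\dot\gamma^\top+\ddot\gamma\dot\gamma^\top+\dot\gamma\ddot\gamma^\top}{|\dot\gamma|^2}+\frac{(\dot\gamma^\top\ddot\gamma)\,\dot\gamma\dot\gamma^\top}{|\dot\gamma|^4},\qquad Q=\Pi^2-\dot\Pi .$$

Then $\Pi\dot\gamma=-\ddot\gamma$, and differentiating this identity gives $Q\dot\gamma=\dddot\gamma$.

On the straight parts (11), $\Pi$ is the identity in the normal directions and $Q=I$. The tangential eigenvalue of $\Pi$ is $-\coth|t_*|$ at $t=0$ and $(1-\eta')/(1+\eta')$ at $t=S$. Hence the endpoint conditions in (P3) hold.

By (P1), for a small absolute $r_0$, the points

$$x=\gamma(t)+\nu,\qquad 0<t<S,\quad \nu\perp\dot\gamma(t),\quad |\nu|<r_0,$$

form an embedded tube that does not meet the rest of the curve. The coordinates $t(x)$ and $\nu(x)$ have derivatives bounded independently of $n$, by the implicit function theorem applied to $(x-\gamma(t))^\top\dot\gamma(t)=0$. On the tube set

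$$q^{\rm tube}(x)=\tfrac12|\dot\gamma|^2+\ddot\gamma^\top\nu+\tfrac12\nu^\top Q\nu+\epsilon(t),\qquad \epsilon(t)=(q_o+2\beta^2\eta)(1-t/S). \tag{13}$$

Without the term $\epsilon$, this function has gradient $\ddot\gamma$ along the curve. Its Hessian along the curve then maps $\dot\gamma$ to $\dddot\gamma$ and agrees with $Q$ on pairs of normal vectors, so it equals $Q$. In both (a) and (b) we have $|\dot\epsilon|\le2h^2$, so $\epsilon$ changes the gradient and the Hessian by $O(h^2)$.

*The cost elsewhere.* In case (a), let $q^{\rm bg}=\frac12|x|^2$. In case (b), modify this function inside $|x-o|<1/2$, keeping it bounded below by a positive constant there, so that it equals $1+\frac12|x-o|^2$ on $|x-o|\le2/5$.

Substituting (11) into (13) gives

$$q^{\rm tube}-q^{\rm bg}=\begin{cases}\epsilon(t)-\epsilon(0),&t\le1,\\ \epsilon(t)+2\beta^2\eta',&t\ge S-1.\end{cases}$$

Both expressions are $O(h^2)$ together with their derivatives. Define

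$$q^\circ=q^{\rm bg}+\zeta\,(q^{\rm tube}-q^{\rm bg}),$$

where $\zeta\in[0,1]$ is a cutoff supported inside the tube, with bounded derivatives, and equal to one for $|\nu|\le r_0/2$ and $3/4\le t\le S-3/4$. Then (P2) and (P3) hold, and Proposition 3 provides $q=q^\circ+\psi$ and the stall.

*The assumptions.* For small $r_0$ we have $q^{\rm tube}\ge c$. The tube and the support of $\psi$ are bounded and stay away from the origin. Hence $c|x|^2\le q\le C|x|^2$, the derivatives of $q$ up to order three are uniformly bounded on bounded sets, and Assumption 2 holds for a large constant $P$.

Finally, $\xi=o+2\beta\sqrt\eta\cosh(\tau/2)\,b$, which gives the stated distances. We have $\eta\le h$ in case (b), and in case (a) when $n\le1/h$. ∎

For these costs and small $h$, the input $u=-Px$ also satisfies the discrete terminal condition of [1]. MPC with global minimizers is therefore stabilizing [2], and the failure is due to tracking a non-global branch. With $n=2$, part (a) gives attracting stalls in the plane once the prediction time reaches $C\log(1/h)$.

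Let $\Delta(h,H)$ be the supremum of $|\xi|$ over all stalls of all problems, in any dimension, that satisfy Assumptions 1 and 2 with the constants of Theorem 3. Set $\Delta=0$ if there is no stall.

**Corollary 1.** *For small $h$,*

$$\Delta(h,H)=0\quad\text{if }Hh<c\log(1/h),\qquad \Delta(h,H)\asymp\min\{1,\sqrt{Hh^3}\}\quad\text{if }Hh\ge C\log(1/h).$$

*The second estimate remains true if only stalls with $m(z)\ge ch^2$ are counted, whereas no stall has $m(z)>Ch^2$.*

*Proof.* Theorem 1 and $|\xi|\le\rho$ give the upper bounds. For the lower bound, apply Theorem 3(a) with $n$ a small multiple of $\min\{Hh,h^{-2}\}$. ∎

### C. One cost for arbitrarily fine grids

The costs in Theorem 3 depend on the grid. A rotational symmetry lets us place infinitely many ripples in a single cost.

**Theorem 4.** *There is one cost $q$ on $\mathbb R^3$, satisfying Assumptions 1 and 2, and there are $h_j\to0$ and $H_j$ with $H_jh_j\le C\log(1/h_j)$, with the following property. For every $j$, problem (2) has an attracting stall that is a strict local minimizer, with $|\xi|\ge ch_j$ and $m(z)\ge ch_j^2$.*

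*Proof.* Carry out the construction of Theorem 3(a) with $n=2$, using $\gamma^0$ in place of $\gamma$ and setting $\epsilon=0$. This gives a function $q^\circ$ that does not depend on $h$ and satisfies

$$\nabla q^\circ(\gamma^0)=\ddot\gamma^0,\qquad \nabla^2q^\circ(\gamma^0)=\Pi^2-\dot\Pi,\qquad \Pi(0)\succeq-I,\qquad \Pi(S)=I .$$

It differs from $\frac12|x|^2$ only on a compact subset of the half-plane $y>0$, where $y=(e_1+e_2)^\top x/\sqrt2$.

Extend $q^\circ$ to $\mathbb R^3$ by rotating this half-plane about its boundary line. Along $\gamma^0$ the Hessian acquires the angular entry $\partial_yq^\circ/y=\ddot y/y$, and no mixed entries. Give $\Pi$ the angular entry $-\dot y/y$. This preserves the identity $\nabla^2q^\circ=\Pi^2-\dot\Pi$. The new entry equals $-1$ at $t=0$ and $1$ at $t=S$, so the endpoint conditions are also preserved.

Let $h_j=c_22^{-j}$ with $c_2$ small, and let $H_j=\lceil C\log(1/h_j)/h_j\rceil$. For each $j$, take the curve (12) with $\eta=h_j^2$, and rotate it through the angle $2^{-j}$. On $[0,S]$ it differs from the rotated $\gamma^0$ by $O(h_j^2)$ in $C^4$, so (P1)–(P3) hold. Proposition 3 provides a ripple $\psi_j$.

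The support of $\psi_j$ lies within $O(h_j)$ of the $j$th half-plane and at distance at least $c$ from the axis. For small $c_2$, the supports are therefore disjoint, and each avoids all the other half-planes. Set

$$q=q^\circ+\sum_j\psi_j .$$

The series converges in $C^2$, and its partial sums have uniformly bounded third derivatives. Hence $q$ has a Lipschitz Hessian. Near the $j$th plan it equals $q^\circ+\psi_j$, so the conclusions of Proposition 3 hold for every $j$. The assumptions are verified as in Theorem 3. ∎

## VII. Conclusion

We studied stationary plans that PC-MPC repeats forever without moving the plant. For Euler-discretized input-affine problems with Lipschitz second derivatives and a strict control Lyapunov terminal cost, bounded plans of this kind first appear at prediction times of order $\log(1/h)$. In the worst case their distance from the origin then grows like $\sqrt{Hh^3}$, and it is of order one when $H\asymp h^{-3}$. They always come with a Hessian eigenvalue of size $O(h^2)$. Above that threshold, exact tracking converges to the origin at every horizon.

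The results have three limits. The lower bound on the distance uses a dimension that grows with the prediction time. The stalls lie on non-global branches, and we do not show that a run started at a global minimizer reaches one. The exponents are sharp for the smoothness class used in [1], and smoother classes are not treated.

## Appendix

### A. Auxiliary Lemmas

For a vector $v$ with the shape of a plan, write $v_i=(v_i^x,v_i^u,v^p_{i+1})$ for its stages. The equation $Kv=(b_0,r_0,\dots,r_{H-1},b_1)$ reads

$$\begin{aligned}r_i&=(v^p_{i+1}-v^p_i,\;0,\;v_i^x-v^x_{i+1})+h\nabla^2\mathcal H(s_i)v_i,\\ b_0&=-v_0^x,\qquad b_1=\nabla^2\ell_H(x_H)v_H^x-v_H^p .\end{aligned}\tag{14}$$

Put $|b|=|b_0|+|b_1|$ and

$$\|v\|_\circ^2=\sum_{i<H}|v_i|^2,\qquad [v]=\sqrt h\,\|v\|_\circ+\max_{0\le i\le H}\big(|v_i^x|+|v_i^p|\big).$$

**Lemma 1.** *Let Assumption 1 hold, let $h,\mu\le1$, and let $z$ be bounded with $m(z)\ge\mu h$. Then*

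$$[v]\le\frac C\mu\Big(|b|+\frac{\|r\|}{\sqrt h}\Big).$$

*Proof.* By (14), the increments $|v^x_{i+1}-v_i^x|$ and $|v^p_{i+1}-v_i^p|$ are at most $Ch|v_i|+|r_i|$. Hence the corresponding increments of $|v^x|^2$ and $|v^p|^2$ are at most $C(h|v_i|^2+|r_i|^2/h)$ in absolute value.

Sum these bounds forward from $|v_0^x|=|b_0|$, and then backward from $|v_H^p|\le C|v_H^x|+|b_1|$. This gives

$$[v]\le C\big(|b|+\sqrt h\,\|v\|_\circ+\|r\|/\sqrt h\big). \tag{15}$$

By linearity it suffices to treat $b=0$ and $r=0$ separately. If $b=0$, then $\|v\|_\circ\le\|r\|/(\mu h)$, and (15) gives the claim.

If $r=0$, let $\hat v$ solve $K\hat v=(0,v_0,\dots,v_{H-1},0)$. By the symmetry of $K$ and the previous case,

$$\|v\|_\circ^2=(Kv)^\top\hat v\le|b|\,[\hat v]\le\frac{C|b|\,\|v\|_\circ}{\mu\sqrt h}.$$

The claim again follows from (15). ∎

The second lemma is the usual saddle-point estimate [16], with the dependence on $h$ made explicit. For the single integrator, define

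$$\mathcal J(v_0,\dots,v_H)=\sum_{i=0}^{H-1}\frac{|v_{i+1}-v_i|^2}h+h\sum_{i=1}^{H-1}v_i^\top\nabla^2q(x_i)v_i+P|v_H|^2 ,$$

where now $v_i\in\mathbb R^n$. On $v_0=0$ this is the second variation of (2).

**Lemma 2.** *Let $F(x,u)=u$ and $|\nabla^2q(x_i)|\le C$. Suppose that, whenever $v_0=0$,*

$$\mathcal J(v)\ge ch^2\Big(\sum_i|v_i|^2+\sum_i|v_{i+1}-v_i|^2/h^2\Big).$$

*Then $m(z)\ge c'h^2$.*

*Proof.* Write $K=\begin{pmatrix}W&B^\top\\B&0\end{pmatrix}$, where $B$ is the constraint Jacobian. The hypothesis says that $W\succeq ch^2I$ on $\ker B$.

Changing only the initial state and the inputs gives a right inverse $R$ of $B$ with $\|R\|\le C/h$. All blocks of $W$ except the terminal one are $O(h)$, and $R$ does not change the terminal state. Hence $\|WR\|\le C$.

Suppose that $Wv+B^\top\pi=f$ and $Bv=r$. Then $v'=v-Rr$ lies in $\ker B$, and

$$ch^2\|v'\|^2\le v'^\top(f-WRr).$$

Thus $\|v\|\le Ch^{-2}(\|f\|+\|r\|)$. The identity $\pi=R^\top f-(WR)^\top v$ gives the same bound for $\pi$. ∎

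### B. Proof of Proposition 1

Define the modified energy

$$\mathcal E_i=E(w_i)+\tfrac h2E_x(w_i)^\top E_p(w_i).$$

By (3), $w_{i+1}-w_i=h\big(E_p(w_i),-E_x(w_{i+1})\big)$. Since $\nabla^2E$ is Lipschitz, the trapezoidal rule gives

$$\begin{aligned}E(w_{i+1})-E(w_i)&=\tfrac12(g_i+g_{i+1})^\top(w_{i+1}-w_i)+O(|w_{i+1}-w_i|^3)\\&=\tfrac h2\big[(E_x^\top E_p)(w_i)-(E_x^\top E_p)(w_{i+1})\big]+O(|w_{i+1}-w_i|^3).\end{aligned}$$

The $g_i$ are bounded, so

$$|\mathcal E_{i+1}-\mathcal E_i|\le Ch^3(|g_i|^2+|g_{i+1}|^2).$$

At the end of the horizon, (4) and Assumption 2 give

$$\mathcal E_H\le E(x_H,p_H)+Ch|x_H|^2\le-(\alpha-Ch)|x_H|^2 .$$

Finally, $F_j=E_p(w_j)$ and $p_j=p_{j+1}+hE_x(w_j)$, so

$$\ell_j+p_j^\top F_j=\mathcal E_j+\tfrac h2E_x(w_j)^\top F_j .$$

Summing the increments of $\mathcal E$ from $j$ to $H$ proves (5). ∎

### C. Proof of Proposition 2

Let $d$ be the forward difference quotient of the continued plan:

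$$d_i^x=\frac{x_{i+1}-x_i}h,\qquad d^u_i=\frac{u_{i+1}-u_i}h,\qquad d_i^p=\frac{p_{i+1}-p_i}h .$$

By (3), $g_i=(-d_i^p,d_i^x)$ and $|d_i|\le C$. For $0\le i\le H$, stationarity reads

$$(p_{i+1}-p_i,\;0,\;x_i-x_{i+1})+h\nabla\mathcal H(s_i)=0 .$$

Subtract this equation at $i$ from the one at $i+1$, divide by $h$, and compare with (14). We find that $Kd=(b_0,r,b_1)$, where

$$|r_i|\le Ch^2|d_i|^2\le Ch^2|d_i|,\qquad b_0=-F_0,\qquad |b_1|\le C|g_H|\le C|x_H| .$$

Fix $j$ and $0<\lambda\le1$, and put $\omega_i=e^{-\lambda h\max\{j-i,0\}}$. Obtain $\tilde d$ from $d$ by multiplying stage $i$ by $\omega_i$, the entry $d_0^p$ by $\omega_0$, and the entry $d_H^x$ by $\omega_{H-1}=1$.

The boundary rows of $K\tilde d$ are then $\omega_0b_0$ and $b_1$. Consecutive weights have ratio $1+O(\lambda h)$. By (14), the stage rows of $K\tilde d$ therefore differ from $\omega_ir_i$ by a vector of norm at most $C\lambda h\|\tilde d\|_\circ$. Lemma 1 gives

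$$[\tilde d]\le\frac C\mu\big(e^{-\lambda hj}|F_0|+|x_H|\big)+\frac{C(h+\lambda)}\mu\,[\tilde d].$$

Choose $\lambda=c\mu$ and take $C_0$ large. The last term can then be absorbed into the left side. Every component of $g_i$ with $i\ge j$ carries a weight of at least $e^{-\lambda h}$, and (6) follows. ∎

### D. Proof of Proposition 3

*The stall.* The first formula in (11) is even about $t_*$, so $x_0=x_1$. The choice of $\eta'$ gives the terminal condition in (10). By (P2) and $2\cosh\tau-2=h^2$, the recurrence in (10) holds exactly for $q^\circ$ whenever $t_i\notin[0,S]$.

For $t_i\in[0,S]$, Taylor's formula and (P3) give

$$f_i:=\frac{x_{i+1}-2x_i+x_{i-1}}{h^2}-\nabla q^\circ(x_i)=O(h^2).$$

By (P1), each such $x_i$ is at distance at least $3c_1h$ from every other point of the plan, for some $c_1>0$. Let $\vartheta$ be a smooth cutoff equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For a constant $A$ chosen below, define

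$$\psi(x)=\sum_{t_i\in[0,S]}\vartheta\Big(\frac{|x-x_i|}{c_1h}\Big)\Big[f_i^\top(x-x_i)+\frac{Ah}2|x-x_i|^2\Big].$$

The summands have disjoint supports, so $\psi$ obeys the stated bounds. Moreover $\nabla\psi(x_i)=f_i$ and $\nabla^2\psi(x_i)=AhI$ at the centers. Hence (10) holds for $q=q^\circ+\psi$. The inputs and multipliers are bounded by (P1) and (3), so the plan is a stall.

*The second variation.* Let $v(t)$ be the piecewise linear interpolant of the values $v_i$ at the times $t_i$. Let $Q=\Pi^2-\dot\Pi$ on $[0,S]$ and $Q=I$ elsewhere. Define

$$\|v\|_1^2=\int_{t_0}^{t_H}(|\dot v|^2+|v|^2),\qquad \mathcal I=\int_{t_0}^{t_H}\big(|\dot v|^2+v^\top Qv\big)+P|v(t_H)|^2 .$$

The supremum and the total variation of both $v^\top Qv$ and $|v|^2$ are at most $C\|v\|_1^2$. Comparing sums with integrals, and using (P2) and (P3), we get for $Ah\le1$

$$\mathcal J\ge\mathcal I-C_2h\|v\|_1^2+Ah\int_0^S|v|^2 . \tag{16}$$

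Here $C_2$ does not depend on $A$. Since $Q$ is bounded, we may enlarge $C_2$ so that also

$$\mathcal I\ge\|v\|_1^2-C_2\int_0^S|v|^2 . \tag{17}$$

We now bound $\mathcal I$ from below on its three intervals.

- On $[0,S]$ we use the identity
$$|\dot v|^2+v^\top Qv=|\dot v+\Pi v|^2-\frac d{dt}(v^\top\Pi v).$$
By (P3), this interval contributes at least $-\coth|t_*|\,|v(0)|^2-|v(S)|^2$.
- On $[S,t_H]$ the same identity holds with $\Pi=I$. Together with the terminal term, this interval contributes at least $|v(S)|^2$.
- On $[t_0,0]$, minimizing $\int(|\dot v|^2+|v|^2)$ for a given $v(0)$ gives at least $\coth|t_0|\,|v(0)|^2$ if $v_0=0$, and at least $\tanh|t_0|\,|v(0)|^2$ for arbitrary $v_0$.

We have $\coth|t_*|-\coth|t_0|\le Ch$ and $\coth|t_*|-\tanh|t_0|\le C\eta$. After enlarging $C_2$ once more,

$$\mathcal I\ge-C_2h\|v\|_1^2\qquad\text{if }v_0=0\text{, or if }\eta\le h. \tag{18}$$

Put $\theta=2C_2+1$ and $A=C_2\theta$. Write $\mathcal I=(1-\theta h)\mathcal I+\theta h\,\mathcal I$, and apply (18) to the first term and (17) to the second. Then (16) gives

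$$\mathcal J\ge h\|v\|_1^2\qquad\text{if }v_0=0\text{, or if }\eta\le h. \tag{19}$$

Thus the stall is a strict local minimizer. The interpolant satisfies

$$\|v\|_1^2\ge ch\Big(\sum_i|v_i|^2+\sum_i|v_{i+1}-v_i|^2/h^2\Big),$$

so Lemma 2 gives $m(z)\ge ch^2$.

*Attraction.* Suppose that $\eta\le h$. By (19), the form $\mathcal J(v_1,v_1,v_2,\dots,v_H)$ is positive definite. Minimizing it over $v_2,\dots,v_H$ leaves $v_1^\top\Sigma v_1$ for some $\Sigma\succ0$.

Let $z^\star(\cdot)$ be the local branch through the stall. The first-order response of its states to a change $v_0$ of the initial state minimizes $\mathcal J$. In particular, $v_1$ minimizes $h^{-1}|v_1-v_0|^2+v_1^\top\Sigma v_1$, and so

$$v_1=(I+h\Sigma)^{-1}v_0 .$$

Now put $\delta_k=x(k)-\xi$ and $\varepsilon_k=z_k-z^\star(x(k))$. The prediction lands within $O(|\delta_k|+\|\varepsilon_k\|)$ of the branch, and a Newton step squares this error. With constants that may now depend on $h$ and $H$,

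$$\delta_{k+1}=(I+h\Sigma)^{-1}\delta_k+O(\|\varepsilon_k\|)+o(|\delta_k|),\qquad \|\varepsilon_{k+1}\|=O(|\delta_k|^2+\|\varepsilon_k\|^2).$$

The linearization is block triangular, with diagonal blocks $(I+h\Sigma)^{-1}$ and $0$. Its spectral radius is less than one, so the stall is attracting. ∎
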